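# On the strong law of large numbers for averages of successive bootstrap means

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary ergodic sequence is bootstrapped at sample sizes $t_1\le t_2\le\cdots\to\infty$, always with the same uniform random numbers. For $1<p<2$, we find a necessary and sufficient condition on $\{t_n\}$ for the averages of the bootstrap means to obey the strong law for all data with a finite $p$th moment and all resampling sizes. A finite mean suffices if the resampling sizes are non-decreasing and $\{t_n\}$ satisfies a spacing condition, met by polynomials, primes and lacunary sequences. If these resampling sizes also tend to infinity, the bootstrap means themselves converge outside a set of density zero, and a finite variance gives an almost sure central limit theorem.

*AMS Subject Classifications:* Primary 60F15, 37A30; Secondary 62G09, 42B25.

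*Keywords:* Bootstrap, law of large numbers, subsequence ergodic theorem, maximal inequality.

## 1. Results and discussion

Let $X_1,X_2,\dots$ be a strictly stationary ergodic sequence of real random variables, each distributed as $X$. Let $U_1,U_2,\dots$ be independent uniform $(0,1)$ variables, independent of these data. Then $X_{\lceil tU_1\rceil},\dots,X_{\lceil tU_m\rceil}$ is an Efron bootstrap sample of size $m$ from the first $t$ observations. Using the same $U_i$ for every $t$ gives the model of Csörgő (1992).

A *schedule* is a sequence of positive integers $t_1\le t_2\le\cdots$ tending to infinity. Resampling according to a schedule, with resampling sizes $m_1,m_2,\dots$, produces the bootstrap means

$$\mu_n=\frac1{m_n}\sum_{i=1}^{m_n}X_{\lceil t_nU_i\rceil}.\tag{1.1}$$

Csörgő considered independent data and $t_n=n$. He sought a strong law for $\mu_n$ under minimal moment conditions by adapting the proof of Etemadi (1981), and he raised the question of necessary conditions. His two strong laws claim too much, however. If $P\{X>x\}=x^{-3}$ for $x\ge1$ and $m_n=\lceil n^{1/4}\rceil$, the hypotheses of both are met. Yet every $j$ equals $\lceil nU_1\rceil$ for some $n\le j/U_1$, and $X_j>j^{1/3}$ infinitely often, so $\limsup\mu_n=\infty$ almost surely. Valid sufficient conditions tie the growth of $m_n$ to the tails of $X$. See Athreya (1983), the re-examination by Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996), Csörgő and Wu (2000), and the survey of Csörgő and Rosalsky (2003).

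We show that a second-moment approach does succeed, without independence of the data and without growth of $m_n$, for the law

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mu_n=E(X)\quad\text{almost surely}.\tag{1.2}$$

Already for $m_n\equiv1$, this is a pointwise ergodic theorem along $\lceil ut_n\rceil$ for almost every $u\in(0,1)$.

Put $A(y)=\#\{n:t_n\le y\}$. For $r>0$, assign to the *cell* $((k-1)r,kr]$ the number

$$\omega_k(r)=\frac{A(kr)-A((k-1)r)}{A(kr)},\qquad k=1,2,\dots,$$

where $0/0=0$.

**Theorem 1.** *Let $1<p<2$. For any schedule the following are equivalent.*

(i) *The law (1.2) holds for every stationary ergodic sequence with $E|X|^p<\infty$ and every choice of $\{m_n\}$.*

(ii) *It holds for every such sequence when $m_n\equiv1$.*

(iii) *There is a constant $K$ such that*

$$\#\{k:\omega_k(r)>\lambda\}\le K\lambda^{-p}\qquad\text{for all } r=1,2,\dots\text{ and }0<\lambda<1.\tag{1.3}$$

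*Moreover, if (iii) fails for some $p\ge1$, there is a non-negative stationary ergodic sequence with $E(X^p)<\infty$ for which the averages in (1.2), with $m_n\equiv1$, are almost surely unbounded.*

To reach the first moment, call a schedule *regular* if, for some $K$,

$$\#\{(l,n):l<n\le N,\ t_n-t_l\le\varepsilon t_n\}\le K\varepsilon N^2\qquad\text{for all }N\ge1,\ \varepsilon>0.\tag{1.4}$$

This holds when $t_{n+1}\ge(1+c/n)t_n$ for some $c>0$, since for $\varepsilon\le1/2$ the pairs counted then satisfy $n-l\le2\varepsilon N/c$. Thus $t_n=n$, strictly increasing polynomial schedules and all lacunary schedules are regular. So are the primes, because the upper bound sieve gives $O(hx/\log^2x)$ pairs of distinct primes below $x$ at distance at most $h$ (Montgomery and Vaughan, 2007, Chapter 3).

**Theorem 2.** *If the schedule is regular, $\{m_n\}$ is non-decreasing and $E|X|<\infty$, then (1.2) holds.*

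The last theorem treats non-linear statistics. Let $E^*$ denote conditional expectation given the data, and put $\bar X_t=t^{-1}\sum_{j\le t}X_j$.

**Theorem 3.** *Let the schedule be regular.*

(i) *Suppose that $X$ takes finitely many values and $\{m_n\}$ is arbitrary. If $\Phi_n$ is any measurable function of the data and the $n$th bootstrap sample, with $|\Phi_n|\le1$, then*

$$\frac1N\sum_{n=1}^N(\Phi_n-E^*\Phi_n)\to0\quad\text{a.s.}\tag{1.5}$$

(ii) *If $m_n\uparrow\infty$ and $E|X|<\infty$, then*

$$\frac1N\sum_{n=1}^N|\mu_n-E(X)|\to0\quad\text{a.s.}\tag{1.6}$$

(iii) *If $m_n\uparrow\infty$ and $E(X^2)<\infty$, then almost surely the empirical distribution of $\sqrt{m_n}(\mu_n-\bar X_{t_n})$, $n\le N$, converges weakly to the normal law with mean zero and variance $\operatorname{Var}(X)$.*

By (1.6), the convergence $\mu_n\to E(X)$ sought by Csörgő holds outside a random set of indices of density zero, under a finite mean and however slowly $m_n$ increases to infinity. The restriction on $X$ in (i) cannot simply be dropped. Independent data with a continuous distribution reveal the resampled indices, and $\Phi_n=\mathbf 1\{\lceil t_nU_1\rceil\le t_n/2\}$ then violates (1.5).

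The closest earlier results concern the circle. For distinct integers $t_n$, Weyl (1916) proved that $\{ut_n\}$ is uniformly distributed modulo one for almost every $u$. After an independent uniform rotation, the points $t_nU_1$ become pairwise independent, so Etemadi's theorem applies to any integrable function of them.

For general stationary data, distinctness is not enough. Fix $\beta>0$ and, for large $j$, cut the block $2^j\le n<2^{j+1}$ into $\lceil j^\beta\rceil$ nearly equal runs. Let $t_n$ move through consecutive integers on each run, starting beyond twice its preceding value. A cell other than the first meets at most one run. The $j$th block meets $O(j^\beta+2^j/r)$ such cells, each with $\omega_k(r)=O(\min(j^{-\beta},r2^{-j}))$. Hence the count in (1.3) is $O(\lambda^{-1-1/\beta})$, and the blocks $J\le j\le2J$ with $r=4^J$ attain this order. So every $p\in(1,2)$ is the critical moment for some strictly increasing schedule.

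For $p=r=1$, (1.3) is the condition of Jamison, Orey and Pruitt (1965) for weighted means of independent, identically distributed variables. Dependence forces the uniformity in $r$, which resembles the cone condition of Bellow, Jones and Rosenblatt (1990) for moving averages.

Theorems 1 and 2 should also be compared with ergodic theorems along a fixed sequence. These hold in $L^p$, $p>1$, for polynomials and primes (Bourgain, 1989; Wierdl, 1988); for faster growth see Daskalakis, Mirek and Wierdl (2026). They fail in $L^1$ for squares and primes (Buczolich and Mauldin, 2010; LaVictoire, 2011). For lacunary sequences they fail even for indicators (Akcoglu et al., 1996). Theorem 2 shows that one random dilation removes all these failures. The exceptional null set of dilations depends on the law of the data, as it must in the lacunary case.

Theorems 1 and 2 use the transference principle of Calderón (1968) and an $L^2$ estimate for the bad part of a Calderón–Zygmund decomposition. The latter idea comes from Fefferman (1970) and Christ (1988), and was combined with truncation for discrete averages by Urban and Zienkiewicz (2007). In Theorem 1 the truncation level is adapted to the clustering of the schedule at each scale.

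Theorem 3 rests on a bound for the conditional covariances between different bootstrap samples. These are bilinear ergodic averages of the kind studied, for fixed slopes, by Bourgain (1990) and Krause (2025). We sum them over the slopes by means of the large sieve.

For $p=1$ and $p\ge2$ we prove that (1.3) is necessary, but we do not obtain a complete criterion.

## 2. Proofs

We may assume that $X_j=X\circ T^j$, where $T$ is an invertible ergodic measure-preserving transformation. Constants $C$ may change from line to line and may depend on $p$ and $K$. Put $a_{ni}=m_n^{-1}\mathbf 1\{i\le m_n\}$, so that $a_{ni}\le1/i$ and $\sum_ia_{ni}=1$. For $j\ge0$ let $J_j=\{n:2^j\le n<2^{j+1}\}$, and put $w_n=2^{-j}$ for $n\in J_j$. For a function $f\ge0$ on the line, define

$$Mf(x)=\sup_j\sum_{n\in J_j}w_n\sum_ia_{ni}f(x+t_nU_i).$$

**Lemma 1.** *Let $p\ge1$. Suppose that*

$$\sum_k\Big(\sum_{n:t_n=k}\frac1n\Big)^2<\infty\tag{2.1}$$

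*and that, for some $C$ and all $f\ge0$,*

$$\int P\{Mf(x)>C\}\,dx\le C\int f^p.\tag{2.2}$$

*Then (1.2) holds whenever $E|X|^p<\infty$.*

**Proof.** Write $\Pi_NW=N^{-1}\sum_{n\le N}\sum_ia_{ni}W(t_nU_i)$. Let $W$ be a bounded measurable process, independent of the $U_i$, such that for all finite real sequences $\{c_k\}$,

$$E\int_0^1\Big|\sum_kc_kW(ku)\Big|^2du\le C_W\sum_kc_k^2.\tag{2.3}$$

We have $\Pi_NW=\sum_i\sum_kc_{ki}W(kU_i)$, where $c_{ki}\ge0$ and $\sum_ic_{ki}=c_k(N):=N^{-1}\#\{n\le N:t_n=k\}$. Given $W$, the terms with different $i$ are independent. Applying (2.3) to the conditional mean and to each term of the conditional variance gives $E|\Pi_NW|^2\le2C_W\sum_kc_k(N)^2$.

For $N_j=\lfloor\alpha^j\rfloor$, $\alpha>1$, we have $\sum_jc_k(N_j)\le C_\alpha\sum_{n:t_n=k}1/n$. So (2.1) implies $\Pi_{N_j}W\to0$ a.s. Since $W$ is bounded and $\alpha$ is arbitrary, $\Pi_NW\to0$ a.s.

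The choices $W(y)=e^{2\pi ihy}$, with integers $h\ne0$, show that the probability measures $\Pi_N$, taken modulo one, converge almost surely to the uniform law.

Next let $X=Z\circ T-Z$ with $Z$ bounded. Take $W(y)=X_{\lceil y+V\rceil}$, where $V$ is a further independent uniform variable. This process is stationary in continuous time, with spectral measure $|e^{2\pi i\xi}-1|^2\sigma(d\xi)$ for a finite measure $\sigma$. By periodicity and Parseval's identity,

$$\int_0^1\Big|\sum_kc_ke^{2\pi i\xi ku}\Big|^2du\le\Big(1+\frac1{|\xi|}\Big)\sum_kc_k^2,$$

so (2.3) holds. Now $\lceil y+v\rceil\ne\lceil y\rceil$ only when $y$ lies in an arc of length $v$ modulo one. Thus, for almost every $v\in(0,1)$, we have $\limsup|N^{-1}\sum_{n\le N}\mu_n|\le2v\|X\|_\infty$ a.s. Letting $v\downarrow0$ proves (1.2) for such $X$.

These variables and the constants span a dense subspace of $L^p$. It therefore suffices to prove, for $X\ge0$, that

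$$P\Big\{\sup_N\frac1N\sum_{n\le N}\mu_n>\lambda\Big\}\le C\lambda^{-p}E(X^p).$$

Restrict the supremum to $N<2^J$, and put $f(z)=\sum_{j=1}^{L+t_{2^J}}X_j\mathbf 1\{|z-j|<1\}$. For an integer $0\le k<L$, for $x\in[k,k+1)$ and for $0<y\le t_{2^J}$, we have $X_{k+\lceil y\rceil}\le f(x+y)$. So the restricted supremum for the data shifted by $k$ is at most $2Mf(x)$. By stationarity, (2.2) and homogeneity, $L$ times the restricted probability is at most $C\lambda^{-p}(L+t_{2^J})E(X^p)$. Let $L\to\infty$ and then $J\to\infty$. □

To verify (2.2), fix $f\ge0$ with $F:=\int f^p<\infty$. The Calderón–Zygmund decomposition of $f^p$ gives disjoint dyadic intervals $Q$ such that $|Q|<\int_Qf^p\le2|Q|$, and $f\le1$ almost everywhere outside their union. In particular, $\sum|Q|\le F$ and $\int_Qf\le2|Q|$.

For $H>0$, let $b_Q^H$ equal $f\mathbf 1\{f\le H\}$ minus its average over $Q$ on $Q$, and zero elsewhere. Then

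$$\int b_Q^H=0,\qquad|b_Q^H|\le(f+2)\mathbf 1_Q,\qquad\|b_Q^H\|_1\le4|Q|,\qquad\|b_Q^H\|_2^2\le\int_Qf^2\mathbf 1\{f\le H\},\tag{2.4}$$

and $f\le2+f\mathbf 1\{f>H\}+b_Q^H$ on $Q$.

**Proof of Theorem 1.** We first show that (iii) implies (i). Since the $t_n$ are integers, (1.3) also holds for $r=\frac12,\frac14,\dots$. Let $r$ be a power of two. Call a cell of length $r$ *heavy* if $\omega_k(r)>1/2$, and *light* otherwise. There are at most $C$ heavy cells of each length.

Put $\gamma_k(r)=4(\omega_{k-1}(r)+\omega_k(r)+\omega_{k+1}(r))$, with $\omega_0=0$. Write $\gamma(n,r)=\gamma_k(r)$ when $t_n$ lies in the $k$th cell. For every $N$, at most $N\omega_k(r)$ of the terms $t_1,\dots,t_N$ lie in that cell. If the cell is light, their indices all exceed $A(kr)/2$. Consequently, for $n\in J_j$ and for a light $k$th cell, respectively,

$$\sum_{l\in J_j:\,|t_l-t_n|\le r}w_l\le\min\{1,\gamma(n,r)\},\qquad\sum_{l:\,(k-1)r<t_l\le kr}w_l\le\gamma_k(r).\tag{2.5}$$

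By (1.3), the $i$th largest of the $\gamma_k=\gamma_k(r)$ is at most $Ci^{-1/p}$. Since $1<p<2$, it follows that, uniformly in $r$ and $y>0$,

$$\sum_k\gamma_k\mathbf 1\{\gamma_k>1/y\}\le Cy^{p-1},\qquad\sum_k\gamma_k^2\mathbf 1\{\gamma_k\le1/y\}\le Cy^{p-2},\qquad\sum_k\gamma_k^2\le C.\tag{2.6}$$

Each cell contains only finitely many terms of the schedule, so the case $r=1$ gives (2.1).

Let $\mathcal Q_n$ consist of those $Q$ for which $t_n$ lies in a light cell of length $|Q|$. With $H(n,Q)=1/\gamma(n,|Q|)$, set

$$R_n=\sum_{Q\in\mathcal Q_n}f\mathbf 1_Q\mathbf 1\{f>H(n,Q)\},\qquad B_n=\sum_{Q\in\mathcal Q_n}b_Q^{H(n,Q)}.$$

Let $\mathcal E$ be the set of $(x,u)\in\mathbb R\times(0,1)$ such that $x\in Q-u\Delta$ for some $Q$ and some heavy cell $\Delta$ of length $|Q|$. Almost everywhere outside $\mathcal E$,

$$f(x+ut_n)\le2+R_n(x+ut_n)+B_n(x+ut_n)\quad\text{for all }n.\tag{2.7}$$

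The bound on the number of heavy cells, together with (2.5) and (2.6), gives

$$|\mathcal E|\le CF,\qquad\sum_nw_n\|R_n\|_1\le CF.\tag{2.8}$$

We claim that, for arbitrary coefficients $0\le a_n\le1$,

$$\sum_j\int\!\!\int_0^1\Big(\sum_{n\in J_j}w_na_nB_n(x+ut_n)\Big)^2du\,dx\le CF.\tag{2.9}$$

Choose an even, compactly supported Lipschitz function $\phi\ge0$ with $\phi*\phi\ge1$ on $[0,1]$. Put $\phi_d(y)=d^{-1}\phi(y/d)$, and let $\phi_0$ be the point mass at zero of weight $\int\phi$. For $d=|t_n-t_l|$,

$$\iint B_n(x+ut_n)B_l(x+ut_l)(\phi*\phi)(u)\,du\,dx=\int(\phi_d*B_n)(\phi_d*B_l).$$

Hence the left side of (2.9) is at most $\sum_j\sum_{n,l\in J_j}w_nw_l\|\phi_{|t_n-t_l|}*B_n\|_2^2$. Furthermore,

$$\|\phi_d*B_n\|_2^2\le C\sum_{Q\in\mathcal Q_n,\,|Q|\ge d}\|b_Q^{H(n,Q)}\|_2^2+C\sum_{Q\in\mathcal Q_n,\,|Q|<d}\frac{|Q|^2}d.\tag{2.10}$$

For the long intervals this follows from Young's inequality and disjointness. The short intervals together contribute a function bounded by $C$, in view of (2.4). Its $L^1$ norm is at most $C\sum|Q|^2/d$, because each $b_Q^H$ has integral zero and $\phi$ is Lipschitz.

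By (2.5) and (2.6), the first sum in (2.10) contributes at most

$$C\sum_Q\int_Qf^2\sum_k\gamma_k(|Q|)^2\,\mathbf 1\{\gamma_k(|Q|)\le1/f\}\le CF.$$

For the second sum, fix $Q$, put $r=|Q|$, and group the pairs according to $2^{s-1}r<|t_n-t_l|\le2^sr$. The contribution of $Q$ is at most

$$C|Q|\sum_{s\ge1}2^{-s}\sum_{n:\,Q\in\mathcal Q_n}w_n\min\{1,\gamma(n,2^sr)\}.$$

In the inner sum, those $t_n$ that lie in light cells of length $2^sr$ contribute at most $\sum_k\gamma_k(2^sr)^2\le C$. The others lie in at most $C2^s$ light cells of length $r$, so they contribute at most $C2^{s(1-1/p)}$. The series in $s$ converges, which proves (2.9).

For $m_n\equiv1$, relations (2.7)–(2.9) already give (2.2). For general $m_n$, apply the construction to $2^{-\nu}f$, $\nu=0,1,\dots$, and multiply by $2^\nu$. We obtain $\mathcal E^\nu$, $R_n^\nu$ and $B_n^\nu$ satisfying (2.7) with $2^{\nu+1}$ in place of 2. The three bounds in (2.8) and (2.9) become $C2^{-\nu p}F$, $C2^{\nu(1-p)}F$ and $C2^{\nu(2-p)}F$.

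Let $\chi_\nu(x,u)$ indicate that $\nu$ is the first index with $(x,u)\notin\mathcal E^\nu$. Then $\sum_\nu\chi_\nu=1$ almost everywhere, and $\iint\chi_\nu\le C2^{-\nu p}F$ for $\nu\ge1$. Put

$$\Lambda=\sum_{\nu\ge1}2^{\nu+1}\chi_\nu,\qquad V_{ji}^\nu(x,u)=\chi_\nu(x,u)\sum_{n\in J_j}w_na_{ni}B_n^\nu(x+ut_n).$$

We have

$$Mf(x)\le2+\sup_m\frac1m\sum_{i\le m}\Lambda(x,U_i)+\sum_{\nu,n,i}w_na_{ni}R_n^\nu(x+t_nU_i)+\sum_\nu\sup_j\Big|\sum_iV_{ji}^\nu(x,U_i)\Big|.$$

Measures and norms now refer to $dx\times P$. By the maximal inequality for sample means, the second term exceeds 1 on a set of measure at most $\iint\Lambda\le CF$. The third term has $L^1$ norm at most $CF$.

For the last term, (2.9) gives, for each $i$ and each set $\mathcal I$ of indices,

$$\sum_j\iint(V_{ji}^\nu)^2\le Ci^{-2}2^{\nu(2-p)}F,\qquad\sum_j\iint\Big(\sum_{i\in\mathcal I}V_{ji}^\nu\Big)^2\le C2^{\nu(2-p)}F.$$

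Separating mean and variance shows that the summand with $\nu=0$ has squared $L^2$ norm at most $CF$.

For $\nu\ge1$, split the sum over $i$ into the terms with $i\le4^\nu$, the expectation of the remaining terms, and the centred remainder. By the Cauchy–Schwarz inequality and the bound on $\iint\chi_\nu$, the suprema over $j$ of the first two parts have $L^1$ norm at most

$$C2^{\nu(1-p)}F\Big(1+\sum_{i\le4^\nu}\frac1i\Big)\le C\nu2^{\nu(1-p)}F.$$

By independence, the supremum of the third part has squared $L^2$ norm at most $C4^{-\nu}2^{\nu(2-p)}F=C2^{-\nu p}F$. Both the $L^1$ norms and the $L^2$ norms are summable in $\nu$. This proves (2.2), and Lemma 1 gives (i).

Since (i) implies (ii), it remains to prove the final assertion of the theorem. Suppose that (iii) fails for some $p\ge1$. For each $i$, choose $r=r_i$, $\lambda=\lambda_i$ and a finite number $L_i\ge4^{ip}\lambda^{-p}$ of cells with $\omega_k(r)>\lambda$. Take independent Bernoulli variables $\xi_j^{(i)}$, $j\in\mathbb Z$, $i\ge1$, with means $i/(r_iL_i)$, and set

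$$X_j=\sum_{i\ge1}\frac i{\lambda_i}\max_{0\le h\le2r_i+1}\xi_{j-h}^{(i)}.$$

The $i$th term has $L^p$ norm at most $4i^24^{-i}$, so $X_j\in L^p$. The sequence is a factor of an independent, identically distributed one, and is therefore stationary and ergodic.

Fix $u\in(0,1)$ and $i$, and put $\alpha_k=\lfloor u(k-1)r\rfloor$. If $t$ lies in the $k$th cell, then $\alpha_k\le\lceil ut\rceil\le\alpha_k+r+1$. Suppose that $\xi_j^{(i)}=1$ for some $j\in[\alpha_k-r,\alpha_k]$, where the $k$th cell is one of those chosen. Then $N^{-1}\sum_{n\le N}X_{\lceil ut_n\rceil}\ge i$ for $N=A(kr)$.

An integer belongs to at most $3/u$ of the intervals $[\alpha_k-r,\alpha_k]$, so the chosen intervals cover at least $urL_i/3$ integers. The event just described therefore has probability at least $1-e^{-ui/3}$. Let $i\to\infty$. □

From now on the schedule is regular, and hence strictly increasing. We shall use three consequences of (1.4). For some $c>0$ and all $n$, all $D,z,y>0$ and all $\varepsilon\ge1/n$,

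$$t_{2n}\ge(1+c)t_n,\tag{2.11}$$

$$\sum_{k:\,t_k\ge D}k^{-2}\,\#\{l<k:t_k-t_l\le z\}\le Cz/D,\tag{2.12}$$

$$\#\{l\le n:y\le t_l\le(1+\varepsilon)y\}\le Cn\sqrt\varepsilon.\tag{2.13}$$

For (2.11), count the pairs of indices in $[n,2n]$, taking $\varepsilon=1-t_n/t_{2n}$. For (2.12), let $k_0$ be the first index with $t_{k_0}\ge D$. On $2^sk_0\le k<2^{s+1}k_0$ we have $t_k\ge(1+c)^sD$, so this range contributes at most $4K(1+c)^{-s}z/D$. For (2.13), note that all pairs from the set in question are counted in (1.4).

**Proof of Theorem 2.** Condition (2.1) is clear, so we prove (2.2) with $p=1$. For $q\ge0$ put

$$B_{nq}=\sum_{|Q|\le2^{-q}t_n}b_Q^{nm_n},\qquad\beta_n(x,u)=B_{nq}(x+ut_n)\quad\text{if }2^{-q-1}<u\le2^{-q}.$$

Discard those $x$ that lie in the concentric triple of some $Q$. Discard also the event that $f(x+t_nU_i)>nm_n$ for some $n$ and some $i\le m_n$. Monotonicity of $m_n$ gives

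$$\sum_{n:\,nm_n<y}m_n\le y,\qquad\sum_{n:\,nm_n\ge y}\frac1{n^2m_n}\le\frac2y.\tag{2.14}$$

So the discarded set has $dx\times P$ measure at most $4F$. Outside it,

$$Mf\le2+\sup_jS_j,\qquad S_j=\sum_{n\in J_j}w_n\sum_ia_{ni}\beta_n(x,U_i).$$

By (2.4), $\int_0^1|\beta_n(x,u)|\,du\le\sum_q12\cdot2^{-q}$, so $|E(S_j)|\le24$. It is enough to show that $\sum_j\int\operatorname{Var}(S_j)\,dx\le CF$.

Choose a Lipschitz function $\kappa\ge0$, supported in $[1/4,2]$ and equal to 1 on $[1/2,1]$. Bound the variance of the term in $U_i$ by its second moment, substitute $u=2^{-q}v$, majorize the range of $v$ by $\kappa$, and expand the square. Since $\sum_ia_{ni}a_{li}=1/m_n$ for $l\le n$, we get

$$\sum_j\int\operatorname{Var}(S_j)\,dx\le C\sum_{q\ge0}2^{-q}\sum_{l\le n}\frac{|D_q(n,l)|}{n^2m_n},$$

where, with $d=2^{-q}(t_n-t_l)$,

$$D_q(n,l)=\iint B_{nq}(x+vd)B_{lq}(x)\kappa(v)\,dv\,dx.$$

We show that the inner sum is at most $CF$ for each $q$. For the terms with $l=n$, this follows from (2.4) and (2.14).

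Let $l<n$. Then $D_q(n,l)$ is the sum, over $|Q|\le2^{-q}t_n$ and $|Q'|\le2^{-q}t_l$, of

$$\iint b_Q^{nm_n}(y)\,b_{Q'}^{lm_l}(y')\,\frac1d\,\kappa\Big(\frac{y-y'}d\Big)dy\,dy'.$$

Put $h=f+2$, $r=\min(|Q|,|Q'|)$ and $z=|y-y'|$. The absolute value of this term is at most

$$C\int_Q\int_{Q'}h(y)h(y')\,\frac{\min(1,r/z)}z\,\mathbf 1\{d/8\le z\le3d\}\,dy'\,dy.$$

This is immediate if $r\ge d/8$. If $r<d/8$, subtract from the kernel its value when the variable in the shorter interval is fixed at the midpoint. The term is unchanged, by (2.4). The new kernel is $O(r/d^2)$ and vanishes unless $d/8\le z\le3d$.

For given $y\in Q$ and $y'\in Q'$, a pair $(n,l)$ contributes only if $t_n-t_l\le2^{q+3}z$ and $t_n\ge2^q\max(|Q|,|Q'|,z/3)$. By (2.12) and symmetry, all the terms with $l<n$ add up to at most

$$C\sum_Q\int_Qh(y)\sum_{Q':\,|Q'|\ge|Q|}\int_{Q'}\frac{h(y')\min(1,|Q|/z)}{\max(|Q'|,z)}\,dy'\,dy.\tag{2.15}$$

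For any $y$ and any $L>0$,

$$\sum_{Q'}\frac1{\max(|Q'|,L)}\int_{Q'\cap[y-L,y+L]}h\le C.$$

Indeed, $\int_{Q'}h\le4|Q'|$, the relevant intervals shorter than $L$ have total length at most $4L$, and only a bounded number of the others meet $[y-L,y+L]$. Apply this with $L=2^s|Q|$, $s\ge0$. The sum over $Q'$ in (2.15) is then at most $C\sum_s2^{-s}$, so (2.15) is at most $C\sum|Q|\le CF$. □

We turn to the covariance bound needed for Theorem 3. For a real square-integrable function $Y$ on the data space, write $\|Y\|$ for its $L^2$ norm and $Y(y)=Y\circ T^{\lceil y\rceil}$. Define

$$c_{nl}(Y,Z)=\int_0^1Y(t_nu)Z(t_lu)\,du-\int_0^1Y(t_nu)\,du\int_0^1Z(t_lu)\,du.$$

This conditional covariance is bilinear, vanishes if $Y$ or $Z$ is constant, and satisfies $E|c_{nl}(Y,Z)|\le\|Y\|\|Z\|$. Put $\theta=1/32$.

**Lemma 2.** *Let the schedule be regular, and let $\mathcal L\subset\{1,\dots,n\}$ be non-empty. Put $w=\#\mathcal L/n$ and $\tau=\min_{l\in\mathcal L}t_l$. If $Z=\tilde Z\circ T-\tilde Z$ with $\|\tilde Z\|\le\rho\tau\|Z\|$ and $1/n\le\rho\le1$, then*

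$$\frac1n\sum_{l\in\mathcal L}E|c_{nl}(Y,Z)|\le Cw^{1/2}\rho^\theta\|Y\|\|Z\|.$$

**Proof.** Let $\|Y\|=\|Z\|=1$. Put $t=t_n$, $v_l=t_l/t$, $\delta=\rho\tau$ and $\varepsilon=\rho^{1/8}/2$. The integral $\int_0^1Z(t_lu)\,du$ telescopes and has norm at most $2\rho$, so we may ignore the product of means in $c_{nl}$. By (2.13), the indices with $v_l>1-\varepsilon$ contribute at most $\min(w,C\sqrt\varepsilon)\le Cw^{1/2}\rho^\theta$. Let $\sum'$ denote summation over the remaining $l\in\mathcal L$.

Consider

$$\Gamma_l(x)=\frac1t\int_0^tY(x+y)Z(x+v_ly)\,dy,\qquad G_l(z)=\frac1t\int_0^tY(y)Z(v_ly+z)\,dy.$$

Let $S$ be the union of the intervals $[k,k+\varepsilon]$ over the integers $0\le k\le\varepsilon t$. Then $S\subset[0,2\varepsilon t]$ and $|S|\ge\varepsilon^2t$.

By stationarity, $E|\Gamma_l(0)|=E|\Gamma_l(k)|$. Replacing $k$ by $x\in[k,k+\varepsilon]$ changes the integrand on at most a fraction $2\varepsilon$ of the range. After the substitution $y\mapsto y-x$, the integrals $\Gamma_l(x)$ and $G_l((1-v_l)x)$ differ only by two end intervals of length $x$. Therefore

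$$E|\Gamma_l(0)|\le E|G_l((1-v_l)x)|+C\varepsilon,\qquad x\in S.$$

Average over $S$, and use the Cauchy–Schwarz inequality and $1-v_l\ge\varepsilon$, to get

$$\frac1n{\sum}'E|\Gamma_l(0)|\le C\varepsilon w+w^{1/2}E\Big(\frac1{\varepsilon^3tn}{\sum}'\int_0^tG_l(z)^2dz\Big)^{1/2}.\tag{2.16}$$

Let $\chi$ equal 1 on $[0,3t]$, vanish outside $[-t,4t]$, and be linear in between. Set

$$\varphi(y)=Y(y)\mathbf 1_{[0,t]}(y),\qquad\Psi(y)=\chi(y)\tilde Z(y),\qquad\psi(y)=\Psi(y+1)-\Psi(y).$$

Then $\psi(y)=Z(y)$ on $[0,2t]$. Since $\delta\le t$,

$$E\int\varphi^2=t,\qquad E\int(\psi^2+\delta^{-2}\Psi^2)\le Ct.\tag{2.17}$$

Plancherel's theorem gives $\int_0^tG_l^2\le t^{-2}\int|\hat\psi(\xi)|^2|\hat\varphi(v_l\xi)|^2d\xi$.

We sum this over $l$ by the large sieve argument of Gallagher (1967). On an interval $I$ of length $1/t$,

$$\sup_I|\hat\varphi|^2\le2t\int_I|\hat\varphi|^2+\frac2t\int_I|\hat\varphi'|^2.$$

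Over a partition of the line into such intervals, these suprema therefore add up to at most $Ct\int\varphi^2$. By (2.13), an interval of length $\delta$ contains at most $Cn\sqrt\rho$ of the $t_l$ with $l\in\mathcal L$. So each $I$ contains at most $Cn\sqrt\rho\,(1+1/(\delta|\xi|))$ of the points $v_l\xi$. Using also $|\hat\psi(\xi)|\le2\pi|\xi||\hat\Psi(\xi)|$, we obtain

$$\frac1n{\sum}'\int_0^tG_l^2\le\frac{C\sqrt\rho}t\int\varphi^2\int(\psi^2+\delta^{-2}\Psi^2).$$

By (2.17) and the Cauchy–Schwarz inequality, the expectation on the right of (2.16) is at most $C\varepsilon^{-3/2}\rho^{1/4}\le C\rho^{1/16}$. □

**Lemma 3.** *For a regular schedule and all $Y,Z\in L^2$,*

$$\sum_{n\ge1}\frac1{n^2}\sum_{l\le n}E|c_{nl}(Y,Z)|\le C\|Y\|\|Z\|.$$

**Proof.** Parametrize the spectrum of $T$ by $e^{2\pi i\xi}$, $-1/2<\xi\le1/2$. Let $Y^{[j]}$ be the spectral projection of $Y$ onto $2^{-j-1}<|\xi|\le2^{-j}$, which is zero for $j\le0$. Put $y_j=\|Y^{[j]}\|$, and define $Z^{[j]}$ and $z_j$ likewise. Then $Y-E(Y)=\sum_jY^{[j]}$, and $\|Y^{[j]}\circ T-Y^{[j]}\|\le2\pi2^{-j}y_j$. Any sum $W$ of such pieces with indices at most $j$ can be written as $\tilde W\circ T-\tilde W$ with $\|\tilde W\|\le2^j\|W\|$.

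Let $e(n)=\lfloor\log_2t_n\rfloor$. For each pair $l\le n$ we use the decomposition

$$Z-E(Z)=Z_{nl}+\sum_{q\le\log_2n}Z^{[e(l)-q]},\qquad Z_{nl}=\sum_{j<e(l)-\log_2n}Z^{[j]}.$$

Consider $Z_{nl}$ first. Divide $\{1,\dots,n\}$ into $g=\lceil n^\theta\rceil$ non-empty groups of consecutive indices, each of size at most $2n/g$. Within each group, replace $Z_{nl}$ by its value at the first index. The errors for different groups lie in disjoint spectral bands, so their norms, averaged over $l\le n$, are at most $(2/g)^{1/2}\|Z\|$. Lemma 2 then applies to each group with $\rho=1/n$. Hence

$$\frac1n\sum_{l\le n}E|c_{nl}(Y,Z_{nl})|\le C(g^{-1/2}+g^{1/2}n^{-\theta})\|Y\|\|Z\|\le Cn^{-\theta/2}\|Y\|\|Z\|,$$

which is summable against $1/n$.

For the other pieces, fix integers $s$ and $q\le\log_2n$. Let $\mathcal L=\{l\le n:e(l)=i\}$ and $w=w_{in}=\#\mathcal L/n$. Put $Y'=Y^{[e(n)-s]}$ and $Z'=Z^{[i-q]}$. We claim that $n^{-1}\sum_{l\in\mathcal L}E|c_{nl}(Y',Z')|$ is at most $C\|Y'\|\|Z'\|$ times each of

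$$w\,2^{\min(s,0)+\min(q,0)},\qquad w\,2^{\max(q,0)-s},\qquad w^{1/2}2^{-\theta\max(q,0)}.\tag{2.18}$$

For the first bound, estimate the covariance by the product of the conditional standard deviations. Since $\|Y'\circ T^k-Y'\|\le C2^s\|Y'\|$ for $0\le k\le t_n$, the standard deviation belonging to $Y'$ has norm at most $C2^{\min(s,0)}\|Y'\|$. The same argument applies to $Z'$.

For the second bound, write $Y'=\tilde Y\circ T-\tilde Y$ with $\|\tilde Y\|\le2^{-s}t_n\|Y'\|$, and put $v=t_l/t_n$. Apart from two integrals over unit intervals, $\int_0^{t_n}Y'(y)Z'(vy)\,dy$ equals

$$\int_1^{t_n}\tilde Y(y)\{Z'(vy-v)-Z'(vy)\}\,dy.$$

We have $\int_1^{t_n}(\lceil vy\rceil-\lceil vy-v\rceil)\,dy\le t_l$, and the mean of $Y'$ telescopes. Thus

$$E|c_{nl}(Y',Z')|\le t_n^{-1}\|\tilde Y\|\big(4\|Z'\|+t_l\|Z'\circ T-Z'\|\big)\le C2^{-s}(1+2^q)\|Y'\|\|Z'\|.$$

The third bound is trivial for $q<0$, and is Lemma 2 with $\rho=2^{-q}$ otherwise.

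Take the geometric mean of the bounds in (2.18) with weights $\frac12-\frac\theta4$, $\frac\theta4$ and $\frac12$. It is at most $w^{3/4}2^{-\theta(|s|+|q|)/4}$. The total contribution of these pieces is therefore at most

$$C\sum_{s,q\in\mathbb Z}2^{-\theta(|s|+|q|)/4}\sum_n\frac{y_{e(n)-s}}n\sum_iw_{in}^{3/4}z_{i-q}.\tag{2.19}$$

By (2.11), the indices with $e(l)=i$ lie in $[l_i,Cl_i]$, where $l_i$ is the first of them. Hence $\sum_ny_{e(n)-s}^2/n\le C\|Y\|^2$. Also $w_{in}=0$ for $n<l_i$ and $w_{in}\le Cl_i/n$ otherwise, so $\sum_nw_{in}^{1/2}/n\le C$. Since $\sum_iw_{in}=1$,

$$\sum_n\frac1n\Big(\sum_iw_{in}^{3/4}z_{i-q}\Big)^2\le\sum_n\frac1n\sum_iw_{in}^{1/2}z_{i-q}^2\le C\|Z\|^2.$$

The Cauchy–Schwarz inequality in $n$ now bounds (2.19) by $C\|Y\|\|Z\|$. □

**Proof of Theorem 3.** (i) Condition on the data. By the ergodic theorem, almost surely all the non-zero relative frequencies of the values of $X$, at all sample sizes, exceed some $\eta>0$ that depends on the data. A function of one resampled observation with mean zero and variance one is then bounded by $\eta^{-1/2}$. So the maximal correlation of $X_{\lceil t_nU_1\rceil}$ and $X_{\lceil t_lU_1\rceil}$ is at most

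$$\rho_{nl}:=\eta^{-1}\sum_{a,b}|c_{nl}(\mathbf 1\{X=a\},\mathbf 1\{X=b\})|.$$

Witsenhausen (1975) proved that, for independent pairs $(\xi_i,\zeta_i)$, $i\le m$, the maximal correlation between the vectors $(\xi_i)$ and $(\zeta_i)$ equals the largest maximal correlation of a single pair. Hence $|\operatorname{Cov}^*(\Phi_n,\Phi_l)|\le\rho_{nl}$, whatever $m_n$ and $m_l$ are. For $N_j=\lfloor\alpha^j\rfloor$, $\alpha>1$, Lemma 3 yields

$$\sum_j\operatorname{Var}^*\Big(\frac1{N_j}\sum_{n\le N_j}\Phi_n\Big)\le C_\alpha\sum_{l\le n}\frac{\rho_{nl}}{n^2}<\infty\quad\text{a.s.}$$

This gives (1.5) along $\{N_j\}$. Boundedness, with $\alpha\downarrow1$, gives it for all $N$.

(ii) Let $X'$ be a finite-valued function of $X$ with $E|X-X'|\le\varepsilon$, and let $\mu_n'$ be its bootstrap means. Since $m_n\to\infty$, we have $E^*|\mu_n'-E(X')|\to0$ a.s. So (i) gives (1.6) for $X'$. Theorem 2, applied to $|X-X'|$, shows that the upper limit in (1.6) for $X$ is at most $2\varepsilon$.

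(iii) Now choose $X'$ so that $Y=X-X'$ satisfies $\|Y\|\le\varepsilon$. Put $\zeta_n=\sqrt{m_n}(\mu_n-\bar X_{t_n})$, and define $\zeta_n'$ in the same way from $X'$. Let $g$ be a bounded Lipschitz function. By the ergodic theorem and Lindeberg's theorem, $E^*g(\zeta_n')$ tends almost surely to the integral of $g$ against the centred normal law with variance $\operatorname{Var}(X')$. By (i), $N^{-1}\sum_{n\le N}g(\zeta_n')$ has the same limit.

With $\xi_{ni}=Y(t_nU_i)-E^*Y(t_nU_i)$, we have $(\zeta_n-\zeta_n')^2=D_n+O_n$, where

$$D_n=\frac1{m_n}\sum_{i\le m_n}\xi_{ni}^2,\qquad O_n=\frac2{m_n}\sum_{i<k\le m_n}\xi_{ni}\xi_{nk}.$$

Theorem 2, applied to $Y^2$, gives $\limsup N^{-1}\sum_{n\le N}D_n\le4\varepsilon^2$ a.s.

By conditional independence, $0\le E^*(O_nO_l)\le2c_{nl}(Y,Y)^2$. The numbers $|c_{nl}(Y,Y)|$ are all bounded by $\sup_tt^{-1}\sum_{j\le t}Y^2\circ T^j$, which is finite almost surely. Lemma 3 therefore implies $\sum_{l\le n}n^{-2}E^*(O_nO_l)<\infty$ a.s., and so $2^{-j}\sum_{n\le2^j}O_n\to0$ a.s. Since the squares are non-negative, it follows that

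$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}(\zeta_n-\zeta_n')^2\le8\varepsilon^2\quad\text{a.s.}$$

Let $\varepsilon\downarrow0$ along a sequence, and let $g$ run through a countable convergence-determining family. This proves (iii). □
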